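# Tight Time Bounds for Online Collaborative Filtering via Gradient Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial online collaborative filtering with norm-constrained matrices can be solved in polynomial time, but the known algorithms process the whole matrix at every round. We show that, for $n\times n$ matrices and $T$ rounds, near-minimax regret is attainable in $\tilde O(T/n)$ time per round, which is the average number of ratings per user. For the trace-norm problem of Cesa-Bianchi and Shamir, we give a deterministic algorithm which takes $O(n\log^2 n)$ time per round and updates only the current user and item. We prove matching lower bounds for algorithms whose memory accesses do not depend on the ratings. For arbitrary algorithms, we prove a polynomial lower bound under the online matrix-vector conjecture.

## 1 Introduction

In online collaborative filtering, a learner predicts entries of an $n\times n$ matrix one at a time. An adversary chooses both the entries and their values, and the learner competes with the best matrix of small norm. Cesa-Bianchi and Shamir [8] gave the first polynomial-time algorithm for the trace norm. Its regret is of order $n^{3/2}$ when the trace norm is $O(n)$ and no entry is repeated. It solves many empirical risk minimization problems per round, and its authors left open the design of a practical algorithm.

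Hazan, Kale and Shalev-Shwartz [13] allowed repeated entries and obtained near-minimax regret, also for the max-norm, in $\tilde O(n^3)$ time per round. Other algorithms use random playout [18], log-determinant regularization [9], or Burkholder functions [11]. All of them perform a global matrix computation at each round. Sketched versions of matrix multiplicative weights [1, 2, 6] still multiply by the cumulative gradient matrix. In contrast, gradient descent on a factorization touches only two vectors per round. Its guarantees, such as [16], assume random entries and a low-rank target.

In this work, we ask how much time per round is needed for near-minimax regret. Up to logarithmic factors, we obtain the following bounds. The first three lines hold for all convex Lipschitz losses.

| Comparison class | Regret | Time per round |
|---|---|---|
| trace norm $\tau$, no repeated entries | $\tau\sqrt n$ | $n$ (deterministic) |
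| trace norm $\tau$ | $\sqrt{\tau\sqrt n\,T}$ | $\min\{T/n,\,n\}$ |
| max-norm $\beta$ | $\beta\sqrt{nT}$ | $\min\{T/n,\,n\}$ |
| max-norm $\beta$, square loss | $\beta\sqrt{nT}$ | $\beta\sqrt{T/n}$ |

Thus all $n^2$ rounds of the game in [8] can be played in $\tilde O(n^3)$ time, the cost of one round in [13].

Among algorithms whose memory accesses do not depend on the ratings, the first time bound is optimal. So are the last two for every $T\le n^2$ at which the regret bound is non-trivial, and the second at the horizon where learning first becomes possible. For unrestricted algorithms, the first line requires $n^{1/2-o(1)}$ time per round unless the online matrix-vector conjecture fails.

Our basic tool is a cascade of gradient steps, in which each factor vector is trained against the preceding factor vector of its partner. The resulting vectors are iterated sums of the gradients, as in the signature of a path [12]. We show that they control the spectral norm of the cumulative gradient. This is an elementary, truncated counterpart of the multivariate Golden–Thompson inequality [20], which suggested it.

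For online PCA, Oja's update can have linear regret [23], while one matrix-vector product per round was recently shown to suffice for oblivious linear gains [22]. That guarantee does not cover our problem, where predictions must be bounded and gradients depend on the learner's random choices.

The deterministic algorithm is simple, and works against adaptive adversaries. The $\tilde O(T/n)$ algorithm bounds the expected regret on sequences fixed in advance, and its logarithmic factors are too large for practical use.

## 2 The Cascade Forecaster

At round $t=1,\dots,T$ the forecaster receives a pair $(i_t,j_t)$ and predicts $p_t\in[-1,1]$. It then receives a convex 1-Lipschitz loss $\ell_t$ on $[-1,1]$. Writing $W_t=W_{i_tj_t}$, its regret against $W\in[-1,1]^{n\times n}$ is
$$\mathrm{Reg}(W)=\sum_t\bigl(\ell_t(p_t)-\ell_t(W_t)\bigr).$$
We assume that $T\ge n\ge2$. Arithmetic operations, subgradient evaluations and Gaussian samples have unit cost. The notation $\tilde O$ hides powers of $\log T$, and $\mathrm{clip}$ is the projection onto $[-1,1]$. For matrices, $\|\cdot\|$ is the spectral norm.

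We regard the rows and columns as $2n$ distinct *indices*. A factorization of $W$ assigns a vector $u_v$ to each index $v$, so that $W_{ij}=\langle u_i,u_j\rangle$. Minimizing over factorizations,
$$\|W\|_{\max}=\min\max_v\|u_v\|^2,\qquad \|W\|_{\rm tr}=\min\tfrac12\sum_v\|u_v\|^2 .$$
The factorization given by the singular value decomposition satisfies
$$\sum_i\|u_i\|^2=\sum_j\|u_j\|^2=\|W\|_{\rm tr},\qquad \|u_v\|^2\le\sqrt n. \tag{1}$$
The inequality, used in [13], holds because $\|u_i\|^2=((WW^\top)^{1/2})_{ii}\le((WW^\top)_{ii})^{1/2}$, and similarly for columns.

Our algorithms operate on a finite set $\mathcal C$ of *profiles*. Fix an integer $M$ and a number $\alpha>0$. The state of profile $a$ is a tuple $x_a=(x_{a,0},\dots,x_{a,M})$ of vectors in $\mathbb R^{\mathcal C}$, and its *energy* is $\|x_a\|^2=\sum_r\|x_{a,r}\|^2$. A *seeded* profile starts at $(\sqrt\alpha\,e_a,0,\dots,0)$, and a *blank* one starts at zero. Define
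$$Sx=(0,x_0,\dots,x_{M-1}),\qquad Q(x,y)=\langle x,Sy\rangle+\langle Sx,y\rangle .$$
A *step* of weight $\omega\in[-\frac14,\frac14]$ on two distinct profiles $a,b$ replaces their states by the solution of
$$x_a'=x_a+\tfrac\omega2S(x_b+x_b'),\qquad x_b'=x_b+\tfrac\omega2S(x_a+x_a'). \tag{2}$$
Since $S$ is a shift, the solution is computed one component at a time, with $O(M)$ vector operations.

**Lemma 1.** *Every step satisfies*
$$\|x_a'\|^2+\|x_b'\|^2\le(1+3\omega^2)\bigl(\|x_a\|^2+\|x_b\|^2\bigr)+2\omega\,Q(x_a,x_b).$$

*Proof.* Let $X=(x_a,x_b)$, and let $J$ be the contraction $(x,y)\mapsto(Sy,Sx)$. The increment $Y=X'-X$ satisfies $Y=\omega JX+\frac\omega2JY$, so $\|Y\|\le\frac87|\omega|\,\|X\|$. Now
$$\|X'\|^2-\|X\|^2=2\omega\langle X,JX\rangle+\omega\langle X,JY\rangle+\|Y\|^2 ,$$
where $\langle X,JX\rangle=Q(x_a,x_b)$ and $\frac87+\frac{64}{49}<3$. ∎

**Lemma 2.** *Consider any sequence of steps, and let $A$ be the sum of the matrices $\omega(e_ae_b^\top+e_be_a^\top)$ over these steps. Let $\Pi$ be the coordinate projection onto the seeded profiles. If the final total energy is at most $\alpha2^M$, then $\|A\Pi\|\le3M$.*

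*Proof.* Let $P_r$ be the matrix with rows $x_{a,r}/\sqrt\alpha$, and let $P(\zeta)=\sum_{r\le M}P_r\zeta^r$. Initially $P=\Pi$. A step with matrix $G=\omega(e_ae_b^\top+e_be_a^\top)$ multiplies $P$ on the left, modulo $\zeta^{M+1}$, by
$$C(\zeta)=(I-\zeta G/2)^{-1}(I+\zeta G/2)=I+\zeta G+\cdots .$$
Since $G$ is symmetric, $C(-\zeta)^\top C(\zeta)=I$. At the end, therefore,
$$P_1=A\Pi,\qquad P(-\zeta)^\top P(\zeta)\equiv\Pi\pmod{\zeta^{M+1}} .$$
By Cauchy–Schwarz, each coefficient of $P(-\zeta)^\top P(\zeta)$ has norm at most $\sum_r\|P_r\|^2\le2^M$. For real $|\theta|\le\frac12$ this gives
$$\|P(\mathrm i\theta)\|^2=\|P(-\mathrm i\theta)^\top P(\mathrm i\theta)\|\le1+2^M\sum_{s>M}2^{-s}=2 .$$
Take real unit vectors $u,v$. The real polynomial $f(\theta)=\mathrm{Im}\,u^\top P(\mathrm i\theta/2)v$ has degree at most $M$ and is bounded by $\sqrt2$ on $[-1,1]$. Bernstein's inequality gives $|f'(0)|\le\sqrt2M$, and $f'(0)=u^\top P_1v/2$. ∎

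By Lemma 1, energy can grow substantially only if $Q$ correlates with the step weights. The forecaster therefore predicts using $Q$. To pay for the second-order term, it keeps a reserve for each index.

> **Algorithm 1: The Cascade Forecaster**
>
> **Input:** $\eta\in(0,\frac14]$. Set $\alpha=\eta/(2n+T)$, $\Lambda=2(T+1)(2n+T)$ and $M=\lceil\log_2(2(n+T)\Lambda)\rceil$. Give each index $v$ a seeded profile and a reserve $s_v=\alpha$.
>
> **For** $t=1,\dots,T$:
> 1. Let $a,b$ be the current profiles of $i_t,j_t$. Compute $q_t=Q(x_a,x_b)$ and predict $p_t=\mathrm{clip}(q_t)$.
> 2. Let $z_t=-\partial\ell_t(p_t)\in[-1,1]$ if $|q_t|\le1$, and $z_t=-\mathrm{sign}(q_t)$ otherwise.
> 3. Perform a step of weight $\eta z_t$ on $a,b$.
> 4. For $v\in\{i_t,j_t\}$, multiply $s_v$ by $1-3\eta^2$. If the energy of the profile of $v$ exceeds $s_v$, add that energy to $s_v$, retire the profile, and give $v$ a new seeded one.

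A retired profile keeps its last state in the analysis, but need not be stored.

**Theorem 1.** *Let $T_v$ be the number of rounds involving index $v$. For every sequence and every factorization of every $W\in[-1,1]^{n\times n}$, the Cascade Forecaster satisfies*
$$\mathrm{Reg}(W)\le1+\frac{3M}2\sum_v\|u_v\|^2\Bigl(\frac M\eta+5\eta T_v\Bigr).$$
*The bound also holds on every prefix of the sequence. Each round takes $O(M(nM+\eta^2T))$ time.*

*Proof.* We have $\ell_t(p_t)-\ell_t(W_t)\le z_t(W_t-q_t)$. This follows from convexity if $|q_t|\le1$, and from the Lipschitz property otherwise (compare [10]). Also, $z_tq_t\le1$.

At the start of each round, the energy of the profile of $v$ is at most $s_v$. This remains true after a retirement, because a seeded profile always has energy at least $\alpha$. Let $\Psi$ be the sum of all reserves and of the energies of all current profiles. Initially $\Psi=4n\alpha$. By Lemma 1, round $t$ increases $\Psi$ by at most $2\eta z_tq_t+2\alpha$. Hence, after any number of rounds,
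$$0\le\Psi\le2\eta\Bigl(1+\sum_tz_tq_t\Bigr)\le\alpha\Lambda. \tag{3}$$
In particular, $\sum_tz_tq_t\ge-1$.

Each retirement at least doubles $s_v$. If $v$ has $R_v$ retirements, then (3) gives $2^{R_v}(1-3\eta^2)^{T_v}\le\Lambda$. Since $-\log_2(1-3\eta^2)\le5\eta^2$, index $v$ uses at most
$$1+R_v\le M+5\eta^2T_v$$
profiles. Thus $|\mathcal C|\le2nM+10\eta^2T$, which gives the running time.

There are also at most $2(n+T)$ profiles, each of energy at most $\alpha\Lambda$ by (3). Lemma 2 gives $\|A\|\le3M$. Assigning to each profile the vector of its index, we get
$$2\eta\sum_tz_tW_t=\sum_{a,b}A_{ab}\langle u_a,u_b\rangle\le3M\sum_v(1+R_v)\|u_v\|^2 .$$
Combining these inequalities proves the theorem. ∎

**Corollary 1.** *If no entry is repeated, the Cascade Forecaster runs in $O(n\log^2n)$ time per round and has regret $O(1+\|W\|_{\rm tr}\sqrt n\log^{3/2}n)$, simultaneously for all $W\in[-1,1]^{n\times n}$ and at all times.*

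*Proof.* Take $T=n^2$ and $\eta=\min\{\frac14,\sqrt{M/n}\}$, and use $T_v\le n$ and (1). ∎

When entries can repeat, $\eta=\frac14\sqrt{n/T}$ gives regret $\tilde O(\beta\sqrt{nT})$ against max-norm $\beta\ge1$. By (1), $\eta=\frac14\sqrt{\tau/(\sqrt nT)}$ gives regret $\tilde O(\sqrt{\tau\sqrt nT})$ against trace norm $\tau\in[\sqrt n,n^{3/2}]$. In both cases a round takes $O(n\log^2T)$ time.

## 3 The Filtered Cascade

We now replace the long vectors by random sketches. The outcome is a procedure which, in polylogarithmic time per round, extracts part of any correlation between the data and a matrix of small max-norm.

**Theorem 2.** *There are $K=\log^{O(1)}(2T)$ and a randomized procedure (Algorithm 2), taking $O(K)$ time per round, with the following property. Fix any sequence $(i_t,j_t,z_t)$ with $|z_t|\le1$. The procedure outputs $\hat z_t$ after seeing $(i_t,j_t)$ and before seeing $z_t$, and every real matrix with $\|W\|_{\max}\le\beta$ satisfies*
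$$\mathbb E\sum_t\bigl(2z_t\hat z_t-\hat z_t^2\bigr)\ \ge\ \frac{\bigl(\sum_tz_tW_t\bigr)^2}{K\beta^2T}-Kn .$$

The difficulty is feedback. A sketch is reliable for vectors independent of it, but a retirement based on the sketch affects all later vectors. We arrange the retirements in a few layers, each with its own sketch. Retirements then become infrequent, so we must also prevent the states from growing between them. We do this by filtering the input at increasing scales.

**Pieces and tameness.** All scales $h$ below are powers of two. Divide the rounds involving an index into consecutive groups of $h$, the last of which may be shorter. These are its *$h$-pieces*. Let $A^{h_1,h_2}(z)$ have one row for each $h_1$-piece $I$ of a row, one column for each $h_2$-piece $J$ of a column, and entries $\sum_{t\in I\cap J}z_t$. We use two facts.

- **(F1)** Multiplying $h_1$ or $h_2$ by $m$ increases the norm by a factor of at most $\sqrt m$, by Cauchy–Schwarz.
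- **(F2)** If $h_1,h_2\le h$, setting $z_t=0$ on some $h$-pieces does not increase the norm, since it zeroes whole rows and columns.

For a sufficiently large constant $C_0$, let
$$M=\lceil C_0\log_2(2T)\rceil,\qquad\kappa=6M^3,\qquad\alpha=\frac1{4BT},$$
where $B$ is the least power of two with $B\ge64\kappa^6M^4$. Since $B$ is polynomial in $M$, we may assume that
$$1+\log_2\max\{B,T\}\le M,\qquad e^{27}(2+240BT)\le\alpha2^M. \tag{4}$$
Call $z$ *$h$-tame* if $\|A^{h_1,h_2}(z)\|\le\kappa\sqrt h$ for all $h_1,h_2\le h$. Every sequence in $[-1,1]^T$ is 1-tame.

**Detectors.** A detector has an input $z$, a scale $h$, and two powers of two $m_1,m_2\le B$. Its *blocks* are the $m_1h$-pieces of rows and the $m_2h$-pieces of columns. Each block owns *tracks* numbered $1-B,\dots,B-1$, and each track initially holds a seeded profile. There are at most $2T$ blocks, so the initial total energy is at most 1.

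There are $B$ *layers*. In layer $d\in\{1,\dots,B\}$, the $k$-th $h$-piece of a block uses track $k-d$ of that block. With $\eta=1/\sqrt{Bh}$, layer $d$ performs two kinds of operation.

- **Tests.** When an $h$-piece begins, estimate the energy of the profile on its track by $\sum_r\|\Xi_dx_r\|^2$. If the estimate exceeds 1, retire the profile, put a blank profile on the track, and *flag* the piece.
- **Steps.** In round $t$, perform a step of weight $\eta z_t$ on the profiles used by the two $h$-pieces containing $t$.

Here $\Xi_d$ has $p=\Theta(M)$ rows and independent $N(0,1/p)$ entries. It is drawn separately for each layer of each detector.

Each track visits the layers in increasing order. Within a layer, distinct pieces use distinct tracks. The result is therefore unchanged if we execute the layers one after another, performing in each layer first the tests and then the steps. We analyze the detector in this order.

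In particular, the states tested in layer $d$ depend only on the input and on $\Xi_1,\dots,\Xi_{d-1}$. Call a test *accurate* if its estimate is within a factor 2 of the energy. An accurate test retires a profile only if its energy is at least $\frac12$, and leaves energy at most 2 on the track.

In layer $d$, let $x(t),y(t)$ be the row and column states just before the step of round $t$. Let $x^0(t),y^0(t)$ be the states of the same tracks just after their layer-$d$ tests. Define
$$q_{t,d}=Q(x,y)-Q(x-x^0,y-y^0)=Q(x^0,y)+Q(x-x^0,y^0). \tag{5}$$
Let $\xi$ be a standard Gaussian vector independent of all the test matrices. The *feature* $\hat q_{t,d}$ is obtained from (5) by replacing each component vector by its inner product with $\xi$. Thus $\mathbb E_\xi\hat q_{t,d}=q_{t,d}$.

Since (2) is linear, it suffices to store the images of the states under $\Xi_1,\dots,\Xi_B$ and $\xi$. The Gaussian entries belonging to a block are drawn when the block begins. A detector therefore takes $O(B^2M^2)$ time per round.

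**Filters.** The filter at scale $h$ runs the detectors for all pairs $(m_1,m_2)$ on its input $z$. There are at most $M^2$ of them. Within each $Bh$-piece, it *deletes* the first $h$-piece flagged by any detector, and all later $h$-pieces. Its output $z'$ is zero on deleted pieces and equals $z$ elsewhere. The detectors themselves continue to receive $z$. Whether round $t$ is deleted is known before $z_t$ is revealed.

> **Algorithm 2: The Filtered Cascade**
>
> Connect in series the filters at the scales $h=1,B,B^2,\dots$ which are smaller than $T/n$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $(i_t,j_t)$ and perform all tests which are due.
> 2. Collect all features in a vector $f_t$. Set a feature to zero if round $t$ is deleted before reaching its filter.
> 3. Output the Vovk–Azoury–Warmuth prediction $\hat z_t$ for $f_t$.
> 4. Receive $z_t$, pass it through the filters, and perform all steps.

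There are at most $M$ filters and $F\le M^3B$ features. The Vovk–Azoury–Warmuth forecaster takes $O(F^2)$ time per round. By [7, Theorem 11.8], it guarantees for every $w$ that
$$\sum_t(z_t-\hat z_t)^2\le\sum_t(z_t-\langle w,f_t\rangle)^2+\|w\|^2+F\ln\Bigl(1+\sum_t\|f_t\|^2\Bigr). \tag{6}$$

The next lemma shows that a detector gains much energy only if one of its features correlates with the input.

**Lemma 3.** *Suppose that a detector has an $h$-tame input and accurate tests. Let $\mathcal E_d$ be the total energy of the tracks used in layer $d$, just after its tests, and let*
$$\rho=\max_d\frac{|\sum_tz_tq_{t,d}|}{\sqrt{h(1+\mathcal E_d)}} .$$
*Then $\sum_t\mathbb E_\xi\hat q_{t,d}^2\le240h\mathcal E_d$ for each $d$, and $\rho^2\le240T$. The final total energy, including retired profiles, is at most $e^{27}(2+B\rho^2)$.*

*Proof.* Fix a layer. Write $\mathcal E=\mathcal E_d$ and $\nu=\eta\kappa\sqrt h=\kappa/\sqrt B$. The choice of $B$ gives $\nu M\le\frac12$ and $8\nu^3M^2\le1/B$.

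Call a vector-valued function of $t$ *row-simple of size $\sigma$* if, for some $h'\le h$, it is constant on the $h'$-pieces of rows, and the squared norms of its values on these pieces sum to at most $\sigma^2$. Define column-simple functions in the same way. Let $f$ be row-simple of size $\sigma$, and let $g$ be column-simple of size $\sigma'$. Then $\sum_t\|f(t)\|^2\le h\sigma^2$, and tameness gives
$$\sum_I\Bigl\|\eta\sum_{t\in I}z_tg(t)\Bigr\|^2\le\nu^2\sigma'^2,\qquad\eta\Bigl|\sum_tz_tQ(f(t),g(t))\Bigr|\le2\nu\sigma\sigma'. \tag{7}$$
Here $I$ ranges over the row pieces of any one scale at most $h$. The same statements hold with rows and columns exchanged.

For a piece $I$ of scale at most $h$, let $\Delta_I$ be the change in its state due to the steps in $I$. Let $\Delta$ be the maximum of $(\sum_I\|\Delta_I\|^2)^{1/2}$ over both sides and all such scales.

The function $x^0$ is row-simple of size $\sqrt{\mathcal E}$. By the dyadic decomposition of a prefix, $x-x^0$ is a sum of $\log_2h$ row-simple functions of size $\Delta$. The function at scale $h'$ vanishes on the first half $I$ of each $2h'$-piece, and equals $\Delta_I$ on the second half. The increment in round $t$ is also row-simple of size $\Delta$.

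Consequently, on either side, the midpoint of the states before and after the step is a sum of simple functions of total size at most $\sqrt{\mathcal E}+M\Delta$. By (2) and (7), $\Delta\le\nu(\sqrt{\mathcal E}+M\Delta)$. Hence $\Delta\le2\nu\sqrt{\mathcal E}$ and $M\Delta\le\sqrt{\mathcal E}$. It follows that
$$\sum_t\|x-x^0\|^2\le h\mathcal E,\qquad\sum_t\|x\|^2\le4h\mathcal E, \tag{8}$$
and likewise for $y$. Moreover,
$$\eta\Bigl|\sum_tz_tQ(x-x^0,y-y^0)\Bigr|\le2\nu M^2\Delta^2\le8\nu^3M^2\mathcal E\le\frac{\mathcal E}B. \tag{9}$$

We have $|Q(x,y)|\le2\|x\|\|y\|$ and $\mathbb E\langle\xi,u\rangle^2\langle\xi,v\rangle^2\le3\|u\|^2\|v\|^2$. So the sketch of $Q(x,y)$ has second moment at most $12\|x\|^2\|y\|^2$. Using (5), (8) and $\|x^0\|^2,\|y^0\|^2\le2$, we get
$$\sum_t\mathbb E_\xi\hat q_{t,d}^2\le48\sum_t\bigl(\|y\|^2+\|x-x^0\|^2\bigr)\le240h\mathcal E .$$
Since $q_{t,d}^2\le\mathbb E_\xi\hat q_{t,d}^2$, Cauchy–Schwarz gives $\rho^2\le240T$.

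Finally, let $\Phi_d$ be one plus the total energy after layer $d$. Then $\Phi_0\le2$ and $1+\mathcal E_d\le\Phi_{d-1}$. Tests do not change the total energy. By Lemma 1, (5), (8) and (9),
$$\Phi_d-\Phi_{d-1}\le2\rho\sqrt{\Phi_{d-1}/B}+\frac{(2+24)\Phi_{d-1}}B\le\rho^2+\frac{27}B\Phi_{d-1}.$$
Iterating over the $B$ layers completes the proof. ∎

The next lemma shows that tameness passes to the next scale with the same $\kappa$. Losses therefore do not multiply along the series of filters.

**Lemma 4.** *If the filter at scale $h$ has an $h$-tame input and accurate tests, then its output is $Bh$-tame.*

*Proof.* By Lemma 3 and (4), Lemma 2 applies to every detector. Fix $(m_1,m_2)$, and let $u,v$ be unit vectors supported on the row and column blocks which contain no flag. The tracks of these blocks keep their seeded profiles. Copy the value of each block to these profiles, obtaining vectors $\tilde u,\tilde v$ of squared norm at most $2B$. Each round contributes one step per layer, so
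$$B\eta\,\bigl|u^\top A^{m_1h,m_2h}(z)\,v\bigr|=|\tilde u^\top A\Pi\tilde v|\le3M\cdot2B .$$
Thus $A^{m_1h,m_2h}(z)$, restricted to blocks without flags, has norm at most $6M\sqrt{Bh}$.

Suppose that $h\le h_1,h_2\le Bh$. The undeleted part of an $h_1$-piece or $h_2$-piece is a prefix consisting of whole $h$-pieces. It is a disjoint union of $mh$-pieces without flags, with at most one for each power of two $m\le B$. Therefore $A^{h_1,h_2}(z')$ is a sum of at most $M^2$ matrices. Each is a submatrix, padded with zeros, of one of the restrictions above. Its norm is at most $6M^3\sqrt{Bh}=\kappa\sqrt{Bh}$.

If $h_1<h$ and $h_2\le Bh$, then (F1) and (F2) give
$$\|A^{h_1,h_2}(z')\|\le\sqrt B\,\|A^{h_1,\min\{h_2,h\}}(z)\|\le\kappa\sqrt{Bh}.$$
The case $h_2<h$ is symmetric. ∎

*Proof of Theorem 2.* The input of a filter depends only on the fixed sequence and the test matrices of earlier filters. Each tested state is therefore independent of the matrix which tests it. There are at most $2TBM^3$ tests, each involving $M+1$ vectors. By the chi-squared tail bound, with $p$ a sufficiently large multiple of $M$, all tests are accurate with probability at least $\frac12$.

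Assume this event. By Lemma 4, each filter has a tame input. Let $\rho$ now be the largest of the quantities in Lemma 3 over all detectors, or zero if there are no filters.

We split $\sum_tz_tW_t$ according to where each round is deleted. Assign to each piece the factor vector of its index. An $N_1\times N_2$ submatrix of $A^{h,h}$, for an $h$-tame sequence, then contributes at most $\kappa\beta\sqrt{hN_1N_2}$ in absolute value.

- The final output is $h$-tame for some $h\in[T/n,BT/n]$. It has at most $2n$ pieces on each side, so it contributes at most $2\kappa\beta\sqrt{BnT}$.
- A filter at scale $h<T/n$ has at most $2T/h$ pieces on each side. If it deletes $Z$ pieces, the deleted rounds form two submatrices, which together contribute at most $2\kappa\beta\sqrt{2TZ}$. Each flag retires energy at least $\frac12$ and deletes at most $B$ pieces. Lemma 3 gives $Z\le2e^{27}M^2B(2+B\rho^2)$.

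Summing over the filters, we obtain a polylogarithmic $K_1$ such that
$$\Bigl(\sum_tz_tW_t\Bigr)^2\le K_1\beta^2T\,(n+\rho^2). \tag{10}$$

Condition on the test matrices. This fixes the feature attaining $\rho$, and its correlation $\Gamma$ with $z$ in expectation over $\xi$. In (6), let $w$ put weight $\lambda$ on this feature and zero on the others. By Lemma 3,
$$\mathbb E_\xi\sum_t\bigl(2z_t\langle w,f_t\rangle-\langle w,f_t\rangle^2\bigr)-\|w\|^2\ge2\lambda\Gamma-240h(1+\mathcal E_d)\lambda^2 .$$
For the best $\lambda$, the right side equals $\rho^2/240$. If some test is inaccurate, take $w=0$ instead.

It remains to bound the logarithm in (6). Every coefficient of $C(\zeta)$ in Lemma 2 has norm at most 1, and a detector performs $BT$ steps. Hence $\|P_r\|\le(BT)^r$ at all times, whatever the tests do. It follows that $\mathbb E\sum_t\|f_t\|^2\le2^{O(M^2)}$. By Jensen's inequality, the last term of (6) has expectation $O(FM^2)$. Together with (10), this gives
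$$\mathbb E\sum_t(2z_t\hat z_t-\hat z_t^2)\ge\frac1{480}\Bigl(\frac{(\sum_tz_tW_t)^2}{K_1\beta^2T}-n\Bigr)-O(FM^2).\qquad∎$$

## 4 Application: Online Collaborative Filtering

We obtain a forecaster by online boosting, following the schemes of [3, 5]. Each copy of the Filtered Cascade is trained on values computed from earlier copies only. Its input is thus independent of its own randomness, as Theorem 2 requires.

For $\beta\ge1$, let $\mathcal W_\beta$ consist of the matrices $W\in[-1,1]^{n\times n}$ which can be written as
$$W=W'+W'',\qquad\|W'\|_{\max}\le\beta,\qquad W''\in[-1,1]^{n\times n},\qquad\|W''\|_F^2\le\beta^2n .$$

**Theorem 3.** *There is a randomized forecaster taking $\tilde O(T/n)$ time per round such that, for every sequence fixed in advance and every $W\in\mathcal W_\beta$,*
$$\mathbb E\,\mathrm{Reg}(W)=\tilde O\bigl(\beta\sqrt{nT}\bigr).$$
*For the square loss $\ell_t(p)=\frac14(p-y_t)^2$ with $|y_t|\le1$, the same bound is attained in $\tilde O(\beta\sqrt{T/n})$ time per round.*

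*Proof.* Let $\gamma=\beta^{-1}\sqrt{n/T}$. A *stage* consists of an independent copy of Algorithm 2 and a sparsely stored table $\Theta$, initially zero. It outputs $q_t=\hat z_t/(4\gamma)+\Theta_t$, where $\Theta_t$ is the current table entry at $(i_t,j_t)$. On receiving $z_t$, it replaces this entry by $\mathrm{clip}(\Theta_t+\beta\sqrt{n/T}\,z_t)$.

The regret bound of projected gradient descent [21] gives $\sum_tz_t(W''_t-\Theta_t)\le\beta\sqrt{nT}$. Also, $\gamma q_t^2\le\hat z_t^2/(8\gamma)+2\gamma$. For a fixed input, write $\Sigma=\sum_tz_tW_t'$. Applying Theorem 2 and maximizing over $\Sigma$,
$$\begin{aligned}\mathbb E\sum_t\bigl(z_t(W_t-q_t)+\gamma q_t^2\bigr)&\le\Sigma-\frac{\Sigma^2}{8\gamma K\beta^2T}+\frac{Kn}{8\gamma}+\beta\sqrt{nT}+2\gamma T\\&\le6K\beta\sqrt{nT}.\end{aligned}\tag{11}$$
By conditioning, (11) also holds when the input is determined by earlier stages. In the rest of the proof we describe a single round, and subscripts refer to stages.

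*Lipschitz losses.* Use $N=\lceil T/n\rceil$ stages, with outputs $q_1,\dots,q_N$. Predict $p=\mathrm{clip}(\frac1N\sum_sq_s)$. After receiving $\ell$, set $w_1=z_1=0$ and compute
$$z_{s+1}=\mathrm{clip}\bigl(z_s+\gamma(w_s-q_s)\bigr),\qquad w_{s+1}=\mathrm{clip}\bigl(w_s-\gamma(\partial\ell(w_s)+z_s)\bigr).$$
Give $z_s$ to stage $s$. It depends only on the loss and on earlier stages.

Both recursions are instances of projected gradient descent. For every $w\in[-1,1]$, their regret bounds give
$$\Bigl|\sum_s(w_s-q_s)\Bigr|\le\sum_sz_s(w_s-q_s)+\frac1{2\gamma}+\gamma\sum_s(1+q_s^2),$$
$$\sum_s\bigl(\ell(w_s)+z_sw_s\bigr)\le\sum_s\bigl(\ell(w)+z_sw\bigr)+\frac1{2\gamma}+2\gamma N .$$
By convexity and the Lipschitz property, $N\ell(p)\le\sum_s\ell(w_s)+|\sum_s(w_s-q_s)|$. Therefore
$$\ell(p)-\ell(w)\le\frac1N\sum_s\bigl(z_s(w-q_s)+\gamma q_s^2\bigr)+\frac1{\gamma N}+3\gamma .$$
Take $w=W_t$, sum over the rounds, and apply (11) to each stage. The expected regret is at most $(6K+4)\beta\sqrt{nT}$.

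*Square loss.* Use $N=\lceil\gamma^{-1}\ln T\rceil$ stages. Set $w_0=0$ and $w_s=\mathrm{clip}((1-\gamma)w_{s-1}+\gamma q_s)$, and predict $w_N$. Give $z_s=-\ell'(w_{s-1})\in[-1,1]$ to stage $s$. Clipping does not increase this loss. Expanding the square and using convexity,
$$\ell(w_s)-\ell(w)\le(1-\gamma)\bigl(\ell(w_{s-1})-\ell(w)\bigr)+\gamma\bigl(z_s(w-q_s)+\gamma q_s^2+\gamma\bigr).$$
Summing over the rounds and applying (11), the expected regret is at most $e^{-\gamma N}T+6K\beta\sqrt{nT}+\gamma T$. ∎

The class $\mathcal W_\beta$ contains all bounded matrices of max-norm at most $\beta$. It also contains a trace-norm ball.

**Corollary 2.** *For $\tau\ge\sqrt n$, expected regret $\tilde O(\sqrt{\tau\sqrt nT})$ against all $W\in[-1,1]^{n\times n}$ with $\|W\|_{\rm tr}\le\tau$ is attainable in $\tilde O(T/n)$ time per round.*

*Proof.* Let $\beta^2=\tau/\sqrt n$. Take the factorization (1), ignoring indices whose vector is zero, and put $s_{ij}=\|u_i\|\|u_j\|/\beta$. Define
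$$W'_{ij}=W_{ij}\min\{1,s_{ij}^{-2}\}=\beta\,\frac{\langle u_i,u_j\rangle}{\|u_i\|\|u_j\|}\,\exp\Bigl(-\Bigl|\ln\|u_i\|-\ln\frac\beta{\|u_j\|}\Bigr|\Bigr).$$
The kernel $e^{-|a-b|}$ is positive definite with unit diagonal. Taking tensor products of unit vectors shows that $\|W'\|_{\max}\le\beta$.

The matrix $W''=W-W'$ has entries in $[-1,1]$ and vanishes where $s_{ij}\le1$. Hence $\|W''\|_F^2\le\sum_{ij}s_{ij}^2\le\tau^2/\beta^2=\beta^2n$, and $W\in\mathcal W_\beta$. ∎

For Lipschitz losses, these regret bounds are minimax up to logarithms in their non-trivial range. For the trace norm this is shown in [13]. For the max-norm with $\beta\le\sqrt n$, the class contains every sign matrix supported on $\lfloor\beta^2\rfloor$ rows, so random labels force regret $\Omega(\beta\sqrt{nT})$.

Theorem 3 also covers online max-cut and online gambling, where $\beta=1$ and $\beta=O(\log n)$ respectively [13]. A bounded matrix of rank $r$ has max-norm at most $\sqrt r$ [17]. For such matrices, average regret $\epsilon$ is reached in $\tilde O(rn/\epsilon^2)$ rounds. Each round takes $\tilde O(r/\epsilon^2)$ time, or $\tilde O(r/\epsilon)$ time for the square loss.

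## 5 Lower Bounds on the Running Time

Consider a forecaster which keeps its state in memory. In each round it probes some bits, may overwrite them, and performs unlimited computation. It has free access to the sequence of index pairs and to a random string. We call it *non-adaptive* if these two determine the probed locations. This is the analogue of the data structure model of [4].

Dense matrix methods and gradient descent on a factorization are non-adaptive. So are our algorithms, which access fixed records for the current row, column and entry, and one small global record. Our upper bounds count arithmetic operations. We compare them with the next theorem under the usual convention that a number occupies polylogarithmically many bits.

**Theorem 4.** *Let $T=Dn$ for an integer $D\le n$. Suppose that a non-adaptive forecaster has expected regret at most $R\le T/40$ on every sequence without repeated entries. Then, on average, it probes at least $\lfloor r^*\rfloor/2$ bits per round, where*

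- *$r^*=(\beta T/(10R))^2$ for the absolute loss and max-norm $\beta$;*
- *$r^*=\tau^2T/(10R)^2$ for the absolute loss and trace norm $\tau$;*
- *$r^*=\beta^2T/(40R)$ for the square loss and max-norm $\beta$.*

*Proof.* Let $r=\lfloor r^*\rfloor$, which we may assume is positive. Let $\epsilon=10R/T$ for the absolute loss, and $\epsilon^2=40R/T$ for the square loss. Draw $H\in\{\pm1\}^{D\times r}$ and $c_1,\dots,c_n\in[r]$ uniformly and independently. Set $W_{ij}=\epsilon H_{i,c_j}$ for $i\le D$, and $W_{ij}=0$ otherwise. Then
$$\|W\|_{\max}\le\epsilon\sqrt r,\qquad\|W\|_{\rm tr}\le\sqrt r\,\|W\|_F=\epsilon\sqrt{rT},$$
so $W$ belongs to the comparison class.

Present the nonzero entries column by column, with outcomes $W_{ij}$. The matrix $W$ has zero loss. Predicting the wrong sign costs at least $10R/T$, so the expected fraction of wrong signs is at most $\frac1{10}$.

Fix the random string. Suppose that $m_j$ bits are probed during column $j$, and let $\sigma_j$ be their contents when that column begins. Each prediction in the column is a function of $\sigma_j$ and the earlier outcomes in the column. Moreover, $c_j$ is independent of $(H,\sigma_j)$.

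Let $e_j$ be the expected fraction of wrong signs in column $j$, and let $h_2$ be the binary entropy. The chain rule, Fano's inequality and concavity give
$$Dr-m_j\le\mathbb H(H\mid\sigma_j)\le\sum_{c,i}\mathbb H(H_{i,c}\mid\sigma_j,H_{1,c},\dots,H_{i-1,c})\le Dr\,h_2(e_j).$$
Average over $j$ and the random string. Since $h_2(\frac1{10})<\frac12$, the average of $m_j$ is at least $Dr/2$. Each column has $D$ rounds. ∎

With $R=\tilde O(\beta\sqrt{nT})$, the theorem gives $\tilde\Omega(T/n)$ for the absolute loss and $\tilde\Omega(\beta\sqrt{T/n})$ for the square loss, matching Theorem 3. With $T=n^2$ and $R=\tilde O(\tau\sqrt n)$ it gives $\tilde\Omega(n)$, matching Corollary 1. It matches Corollary 2 when $T=\tilde\Theta(\tau\sqrt n)$.

This proof depends on non-adaptivity. For arbitrary algorithms, we use the online matrix-vector (OMv) conjecture [14]. In the OMv problem, an algorithm receives an $N\times N$ Boolean matrix and then $N$ vectors, and must output each Boolean product before seeing the next vector. The conjecture is that, for every $\epsilon>0$, no algorithm with error probability at most $\frac13$ does this in time $O(N^{3-\epsilon})$.

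**Theorem 5.** *Assume the OMv conjecture, and fix $\delta>0$. Consider the absolute loss and $T=n^2$ distinct entries. No forecaster with amortized time $O(n^{1/2-\delta})$ per round has expected regret $n^{3/2+o(1)}$ against all matrices of max-norm at most 1. The same therefore holds for bounded matrices of trace norm at most $n$.*

The proof is in Sec. 6. Two questions remain open. The first is the gap between $\sqrt n$ and $n$ for algorithms with arbitrary memory access. The second is whether Theorem 3 can be achieved against adaptive adversaries.

## 6 Appendix: Proof of Theorem 5

We use the forecaster to compute most entries of a matrix product, and correct the rest with a linear code, as in [15]. Assume that $\delta<\frac12$.

A Boolean matrix-vector product can be recovered, with high probability, from $O(\log N)$ products over $\mathbb F_2$ with independently subsampled vectors. Split the matrix into blocks of $r=\lfloor N^{1/2-\delta/2}\rfloor$ columns. It then suffices to multiply an $N\times r$ matrix $H$ over $\mathbb F_2$ by $N$ online vectors $v_j$ in expected time $N^{2-\Omega(\delta)}r$.

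By [19], there is a binary linear code for $N$-bit messages, of length $n=\Theta(N)$, which can be encoded in linear time and decoded from a constant fraction of errors in linear time. Encode the columns of $H$, obtaining $\bar H\in\{0,1\}^{n\times r}$. Put $v_j=0$ for $j>N$, and define
$$W_{ij}=\langle\bar H_i,v_j\rangle/r,$$
where the inner product is over the integers. Then $\|W\|_{\max}\le1$, and column $j$ of $rW$, taken modulo 2, is the encoding of $Hv_j$.

Present the entries to the forecaster column by column. Independently in each round, with probability $\pi=n^{-\delta/4}$, compute $W_t$ directly and use it as the outcome. Otherwise use a uniformly random sign. Against a random sign, every prediction in $[-1,1]$ has expected absolute loss 1. The regret guarantee therefore implies
$$\pi\sum_t\mathbb E|p_t-W_t|\le n^{3/2+o(1)} .$$

Rounding $rp_t$ recovers $rW_t$ unless $|p_t-W_t|\ge1/(2r)$. The expected number of such failures is at most $2rn^{3/2+o(1)}/\pi=n^{2-\delta/4+o(1)}$. Decoding thus recovers $Hv_j$ for all but $n^{1-\delta/4+o(1)}$ columns in expectation.

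Check each decoded answer by Freivalds' method, using $O(\log n)$ random vectors $g$ and the precomputed products $g^\top H$. These vectors are independent of the decoded answers, so all incorrect answers are detected with high probability. Recompute those answers directly, in $O(nr)$ time each.

The forecaster takes $O(n^{5/2-\delta})=O(n^{2-\delta/2}r)$ time. Computing the outcomes and the corrections takes $n^{2-\delta/4+o(1)}r$ expected time. Everything else takes $\tilde O(n^2)$ time. Summing over the blocks and applying Markov's inequality contradicts the OMv conjecture. ∎
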